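\documentclass[amsmath,amssymb,aps,eqsecnum]{revtex4}
\usepackage{amsfonts}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Real}{\mathfrak{Re}\,}
\begin{document}
\title{Elementary solution of a random matrix model of disordered bosons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lueck, Sommers, and Zirnbauer modeled $N$ disordered bosonic modes by a
quadratic Hamiltonian whose stability matrix is a real Wishart matrix with
$2N+l$ degrees of freedom, $l$ being a fixed non-negative integer. They found
the joint law of the characteristic frequencies, its determinantal kernel, the
limiting level density, and the scaling limits in the bulk and at zero
frequency. We give a short and self-contained proof of these results. The joint
law follows from its stability under deleting one row and one column of an
antisymmetric matrix, together with the law of large numbers; no group integral
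is evaluated. For the sine-kernel limit we integrate over two circles of equal
radius, on which the required bound reduces to $1+t\le \mathrm{e}^t$. This also
yields the level density, without a variational problem or a saddle-point
expansion.
\end{abstract}
\maketitle

\section{Introduction}\label{sect:I}

The small oscillations of a bosonic system about a stable ground state are
governed by a positive quadratic form in positions and momenta. Disorder makes
the form random, but must leave it positive \cite{gc}. The oscillation
frequencies are invariants of this form under linear canonical
transformations. Since these make up a non-compact group, the frequencies are
harder to get at than the eigenvalues of a Hermitian random matrix.

A solvable model was proposed by Lueck, Sommers, and Zirnbauer \cite{lsz}. Fix
integers $N\ge1$ and $l\ge0$, put $M=2N+l$, and let $V$ be a real $2N\times M$
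matrix of independent centered Gaussian variables of variance $\tau^{-1}$. The
stability matrix $h$ and the generator $X$ of the motion are
\begin{equation}\label{eq:model}
    h=VV^t\;,\qquad X=hJ\;,\qquad
    J=\begin{pmatrix}0&-1_N\\ 1_N&0\end{pmatrix}.
\end{equation}
Equivalently, by Wishart's formula \cite{muirhead}, $h$ has a density
proportional to $\Det(h)^{(l-1)/2}\,\ee^{-\tau\,\mathrm{Tr}\,h/2}$ on the
positive cone. The eigenvalues of $X$ are $\pm\ii\omega_1,\ldots,
\pm\ii\omega_N$, and the numbers $\omega_j>0$ are the characteristic
frequencies.

In \cite{lsz} their joint law is obtained from the polar decomposition of the
symplectic Lie algebra and an integral over $\mathrm{Sp}_{2N}(\mathbb R)/
\mathrm U_N$, which is done in global Darboux coordinates for the K\"ahler
form. The same law was reached by Defosseux \cite{defosseux} through the
representation theory of the orthogonal groups, and by Forrester, Ipsen, Liu,
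and Zhang \cite{filz} through Fourier transformation and the Harish-Chandra
integrals in even and odd dimension. Spherical transforms provide a further
route \cite{kfi}.

The law belongs to the bi-orthogonal ensembles of Muttalib \cite{muttalib} and
Borodin \cite{borodin}, whose polynomials go back to Konhauser
\cite{konhauser}. The hard edge of these ensembles was treated in
\cite{borodin}, and their level density in \cite{cr,fw}. The bulk limit was
derived in \cite{lsz} by a saddle-point expansion along paths of steepest
descent. Zhang \cite{zhang} proved it for the whole Laguerre family, using a
double integral of ratios of Gamma functions, Stirling's formula, and the
contour estimates of \cite{lwz}.

The purpose of this paper is to show that the boson model needs much less. We
set $\tau=1$ throughout. This is no restriction: for general $\tau$ the
frequencies are divided by $\tau$, and the kernel $K_N(s,t)$ below becomes
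$\tau K_N(\tau s,\tau t)$. The results of \cite{lsz} to be proved are the
following four. In each of them $l$ is a fixed non-negative integer.

\medskip\noindent{\bf (A) Joint law.} Taken in random order, the frequencies
have the distribution
\begin{equation}\label{eq:law}
    d\mu_{N,l}=c_{N,l}\prod_{i<j}(\omega_i-\omega_j)(\omega_i^2-\omega_j^2)
    \prod_{k=1}^N\omega_k^l\,\ee^{-\omega_k}\,d\omega_k\;,\qquad
    c_{N,l}^{-1}=N!\prod_{n=0}^{N-1}2^n\,n!\,(2n+l)!\;.
\end{equation}

\noindent{\bf (B) Correlation functions.} For $1\le n\le N$ the $n$-level
correlation function is $R_n=\Det\big(K_N(\omega_i,\omega_j)\big)_{i,j=1}^n$,
where
\begin{equation}\label{eq:K}
    K_N(s,t)=\frac{1}{2\pi^2}\oint_{\mathcal C}du\oint_\Gamma dv\;
    \ee^{-su+tv}\,\frac{u^l\,v^{1-l}}{u^2-v^2}
    \left(\left(\frac{1-v^{-2}}{1-u^{-2}}\right)^{N}-1\right).
\end{equation}
Here $\mathcal C$ is any circle in the open right half plane that encloses
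$1$, and $\Gamma$ is any circle centered at $0$. Both run counterclockwise.

\medskip\noindent{\bf (C) Bulk.} Let $b=3\sqrt3$. For fixed $0<x\le b$, and
uniformly for bounded real $\omega,\tilde\omega$,
\begin{equation}\label{eq:bulk}
    \lim_{N\to\infty}K_N(Nx+\omega,\,Nx+\tilde\omega)=
    \frac{\sin\big(\pi\rho_\infty(x)(\omega-\tilde\omega)\big)}
    {\pi(\omega-\tilde\omega)}\;\ee^{-r(x)(\omega-\tilde\omega)}\;,
\end{equation}
where
\begin{equation}\label{eq:rho}
    \rho_\infty(x)=\frac{1}{2\pi}(x/b)^{-1/3}\Big(
    \big(1+\sqrt{1-x^2/b^2}\big)^{1/3}-\big(1-\sqrt{1-x^2/b^2}\big)^{1/3}\Big)
\end{equation}
and $r(x)$ is given by (\ref{eq:param}). The function $r+\ii\pi\rho_\infty$ is
the boundary value of the Green's function (\ref{eq:green}). The exponential in
(\ref{eq:bulk}) cancels from all determinants, so the limiting correlations are
those of the sine kernel. Moreover, the scaled level density $R_1(Nx)$
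converges in $L^1(0,\infty)$ to $\rho_\infty(x)$, extended by zero to $x>b$.

\medskip\noindent{\bf (D) Hard edge.} For any $\epsilon>0$, and uniformly for
bounded $y_1,y_2\ge0$,
\begin{equation}\label{eq:hard}
    \lim_{N\to\infty}N^{-1/2}K_N(N^{-1/2}y_1,N^{-1/2}y_2)=
    \frac{1}{2\pi^2}\int_{\epsilon+\ii\infty}^{\epsilon-\ii\infty}du
    \oint_{|v|=1}\frac{dv}{v}\;\ee^{-y_1/u+y_2/v}\,(v/u)^l\,
    \frac{\ee^{u^2-v^2}-1}{u^2-v^2}\;.
\end{equation}
Note that the line of integration runs downward; this is the orientation for
which the sign printed in \cite{lsz} is the right one.

\medskip
Two steps of the proof appear to be new. The first is the argument for (A) in
Sects.\ \ref{sect:II} and \ref{sect:III}. We attach to $\mu_{N,l}$ a rotation
invariant antisymmetric matrix of size $2N+l$ and check that deleting a row and
a column merely lowers $l$ by one. The matrix can then be identified at
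$l=\infty$, where its scaled frequencies no longer fluctuate. The ingredients
have a history: the law of the frequencies of a corner is an instance of the
Dixon--Anderson density \cite{anderson,fr} (for antisymmetric matrices see also
\cite{defosseux}), and Gaussian matrices are known to arise as limits of
corners of large randomly rotated ones \cite{ov,defosseux}. We prove the little
that we need of both.

The second is the choice of contours for (C), which is prepared in Sect.\
\ref{sect:IV} and made in Sect.\ \ref{sect:V.C}. We follow Okounkov
\cite{okounkov} in reading off the sine kernel as a residue between crossing
contours, as is also done in \cite{lwz,zhang}. What makes the method short here
is that the contours can be taken to be a circle and a translate of it. For (B)
and (D) we keep the contour integrals and the change of variables of
\cite{lsz}. We verify the integrals by a single substitution (Sect.\
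\ref{sect:V.A}) and supply the bound needed at the hard edge (Sect.\
\ref{sect:V.D}). No result of the papers just discussed is assumed.

\section{Stable motions and antisymmetric matrices}\label{sect:II}

The generator $X=V(V^tJ)$ has the same nonzero eigenvalues as the real
antisymmetric $M\times M$ matrix $V^tJV$, which almost surely has rank $2N$.
The law of $V^tJV$ is \emph{invariant}, by which we mean unchanged under
conjugation by the orthogonal group $\mathrm O_M$.

Any real antisymmetric $M\times M$ matrix of rank $2N$ can be brought to the
normal form
\begin{equation}\label{eq:normal}
    Y=W^t\Omega W\;,\qquad
    \Omega=\begin{pmatrix}0&-\omega\\ \omega&0\end{pmatrix},\qquad
    \omega=\mathrm{diag}(\omega_1,\ldots,\omega_N)>0\;,
\end{equation}
where $W$ is a $2N\times M$ matrix with orthonormal rows. We call the
$\omega_j$ the frequencies of $Y$. If $Y$ is random and invariant, conjugation
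by an independent Haar distributed orthogonal matrix shows that $W$ may be
taken uniformly distributed and independent of $\Omega$. Hence the law of an
invariant matrix is determined by that of its frequencies. A uniformly
distributed $W$ is provided by
\begin{equation}\label{eq:frame}
    W=(VV^t)^{-1/2}\,V\;,
\end{equation}
since this matrix has orthonormal rows and its law is unchanged by right
multiplication with $\mathrm O_M$.

Let $\mu_{N,l}$ be the probability measure in (\ref{eq:law}); the value of its
normalization constant will be found in Sect.\ \ref{sect:V.B}. We \emph{define}
$Y_M$, for $M=2N+l$, to be the invariant $M\times M$ matrix whose frequencies
have the law $\mu_{N,l}$. To prove (A), we must show that $Y_M$ is distributed
as $V^tJV$.

\section{Law of the frequencies}\label{sect:III}

In this section $N$ is fixed and frequencies are listed in increasing order. We
write $\Delta(\omega)=\prod_{i<j}(\omega_j-\omega_i)$ and
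$\Delta(\omega^2)=\prod_{i<j}(\omega_j^2-\omega_i^2)$.

\subsection{Deleting a row and a column}

Let $Y$ be an invariant matrix of size $M+1=2N+l+1$ with fixed frequencies
$0<\lambda_1<\ldots<\lambda_N$, and let $Y'$ be its upper left $M\times M$
block. We claim that the frequencies of $Y'$ have the density
\begin{equation}\label{eq:corner}
    \mathrm{const}\times\frac{\Delta(\omega^2)}{\Delta(\lambda^2)}
    \prod_{j=1}^N\frac{\omega_j^{\,l}}{\lambda_j^{\,l+1}}
    \qquad\text{on}\qquad
    0<\omega_1<\lambda_1<\omega_2<\ldots<\omega_N<\lambda_N\;,
\end{equation}
with a constant that depends only on $N$ and $l$.

The space $\mathbb R^{M+1}$ is the orthogonal sum of the kernel of $Y$, of
dimension $l+1$, and the $N$ planes belonging to the $\lambda_j$. Let
$p_0,p_1,\ldots,p_N$ be the squared lengths of the corresponding components of
the last basis vector $e$. By invariance they are distributed as for a uniform
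random unit vector, i.e., as independent $\chi^2$ variables with
$l+1,2,\ldots,2$ degrees of freedom, divided by their sum. Thus
$(p_1,\ldots,p_N)$ has a density proportional to $p_0^{(l-1)/2}$ on the simplex
$p_j>0$, $p_0=1-\sum_{j\ge1}p_j>0$.

Cramer's rule gives
\begin{displaymath}
    \frac{\Det(s-Y')}{\Det(s-Y)}=e^t(s-Y)^{-1}e
    =\frac{p_0}{s}+\sum_{j=1}^N\frac{p_j\,s}{s^2+\lambda_j^2}\;.
\end{displaymath}
Since $Y'$ has rank at most $2N$, its characteristic polynomial is of the form
$s^l\prod_j(s^2+\omega_j^2)$. With $\zeta=-s^2$ we therefore have
\begin{equation}\label{eq:secular}
    \prod_{j=1}^N\frac{\zeta-\omega_j^2}{\zeta-\lambda_j^2}
    =1+\sum_{j=1}^N\frac{p_j\,\lambda_j^2}{\zeta-\lambda_j^2}\;.
\end{equation}
The right-hand side equals $p_0>0$ at $\zeta=0$ and jumps from $-\infty$ to
$+\infty$ at each pole. Its zeroes therefore interlace as in
(\ref{eq:corner}). Conversely, for interlacing $\omega$ the value at $\zeta=0$
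and the residues yield the positive numbers
\begin{equation}\label{eq:weights}
    p_0=\prod_{j=1}^N\frac{\omega_j^2}{\lambda_j^2}\;,\qquad
    p_j=\frac{f(\lambda_j^2)}{\lambda_j^2\prod_{k\ne j}
    (\lambda_j^2-\lambda_k^2)}\;,\qquad\text{where}\quad
    f(\zeta)=\prod_{k=1}^N(\zeta-\omega_k^2)\;.
\end{equation}
So $\omega\mapsto p$ is a bijection of the interlacing region onto the simplex.

Up to sign, the passage from the roots of $f$ to its coefficients has Jacobian
$\Delta(\omega^2)$, and the passage from the coefficients to the values
$f(\lambda_j^2)$ has Jacobian $\Delta(\lambda^2)$. The denominators in
(\ref{eq:weights}) multiply to $\pm\Delta(\lambda^2)^2\prod_j\lambda_j^2$.
Hence
\begin{displaymath}
    dp_1\cdots dp_N=\frac{\Delta(\omega^2)}{\Delta(\lambda^2)}
    \prod_{j=1}^N\frac{2\omega_j\,d\omega_j}{\lambda_j^2}\;,
\end{displaymath}
and multiplication by $p_0^{(l-1)/2}$ gives (\ref{eq:corner}).

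\subsection{Consistency of the family $\mu_{N,l}$}

Now let $\lambda$ have the law $\mu_{N,l+1}$, so that $Y=Y_{M+1}$. The density
of $\lambda$ contains exactly the factors that stand in the denominator of
(\ref{eq:corner}). Putting $\omega_{N+1}=\infty$, we see that the density of
$\omega$ is proportional to $\Delta(\omega^2)\prod_j\omega_j^l$ times
\begin{equation}\label{eq:rows}
    \int\limits_{\omega_j<\lambda_j<\omega_{j+1}}\!\!\Delta(\lambda)
    \prod_{j=1}^N\ee^{-\lambda_j}\,d\lambda_j
    =\Det\left(\int_{\omega_j}^\infty\lambda^{k-1}\ee^{-\lambda}\,d\lambda
    \right)_{j,k=1}^N
    =\Delta(\omega)\prod_{j=1}^N\ee^{-\omega_j}\;.
\end{equation}
For the first equality, integrate the Vandermonde determinant row by row and
add to each row all later ones. For the second, observe that the $(j,k)$ entry
is $\ee^{-\omega_j}$ times a monic polynomial of degree $k-1$ in $\omega_j$.

Thus $\omega$ has the law $\mu_{N,l}$. As $Y'$ inherits invariance from $Y$, it
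is distributed as $Y_M$. By iteration, \emph{the upper left $M\times M$ block
of $Y_m$ is distributed as $Y_M$ for every $m\ge M$.}

\subsection{Identification with the Gaussian model}

Keep $M$ fixed and let $m\to\infty$. Let $V_m$ consist of the first $m$ columns
of a $2N\times\infty$ array of independent standard Gaussian variables, and put
$h_m=V_mV_m^t$. Let $\Omega_m$ be independent of the array, of the form
(\ref{eq:normal}), and with frequencies distributed by $\mu_{N,m-2N}$.
Realizing $Y_m$ by (\ref{eq:normal}) and (\ref{eq:frame}) and taking its upper
left block, we find that
\begin{equation}\label{eq:block}
    V_M^t\,\big(h_m^{-1/2}\,\Omega_m\,h_m^{-1/2}\big)\,V_M
\end{equation}
has the law of $Y_M$ for every $m\ge M$.

By the law of large numbers, $h_m/m\to1_{2N}$. We also have $\Omega_m/m\to J$
in probability. Indeed, with $k=m-2N$ the variables $y_j=\omega_j/k$ have a
density proportional to $D(y)\,\phi(y)^k$, where
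\begin{displaymath}
    D(y)=\Delta(y)\,\Delta(y^2)\;,\qquad
    \phi(y)=\prod\nolimits_j y_j\,\ee^{-y_j}\;.
\end{displaymath}
The function $D$ is positive almost everywhere, $D\phi$ is integrable, and
$\phi$ has its unique maximum at $(1,\ldots,1)$. Given a neighborhood $U$ of
that point, there are numbers $0<\alpha<\beta$ such that $\phi\le\alpha$
outside $U$ and $\phi\ge\beta$ on a smaller neighborhood $U'$. The probability
of $y\notin U$ is then at most
$\alpha^{k-1}\int D\phi\,\big/\big(\beta^k\int_{U'}D\big)$, which tends to
zero.

Consequently (\ref{eq:block}) converges in probability to $V_M^tJV_M$. Its law
does not depend on $m$, so $V_M^tJV_M$ is distributed as $Y_M$. This proves
(A), up to the value of $c_{N,l}$.

We add that the law (\ref{eq:law}), suitably normalized, extends to the Wishart
densities with any real $l>-1$: one reweights the case $l=0$ by
$\Det(h)^{l/2}=\prod_j\omega_j^l$. In what follows $l$ remains an integer.

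\section{The limiting density and its Green's function}\label{sect:IV}

We record some properties of the function (\ref{eq:rho}); that it is the
limiting level density will be seen in Sect.\ \ref{sect:V.C}. Parametrize
$0<x\le b$ by $x=b/\cosh3\theta$ with $\theta\ge0$. Then
$\ee^{\pm3\theta}=(b/x)\big(1\pm\sqrt{1-x^2/b^2}\big)$, so that
$\pi\rho_\infty(x)=\sinh\theta$. We define
\begin{equation}\label{eq:param}
    r=r(x)=\frac{\cosh\theta}{\sqrt3}\;,\qquad
    w=r+\ii\pi\rho_\infty(x)\;,\qquad a=|w|\;.
\end{equation}
From $\sinh^2\theta=\cosh^2\theta-1$ and
$\cosh3\theta=4\cosh^3\theta-3\cosh\theta$ we get
\begin{equation}\label{eq:relations}
    a^2=4r^2-1\;,\qquad x\,r\,a^2=1\;.
\end{equation}

Next consider $G(\zeta)=\frac{2}{\sqrt3}\cos\big(\frac13\arccos(-b/\zeta)
\big)$, with the principal branch of $\arccos$. Across the cut $(1,\infty)$
that branch only changes sign, so $G$ is holomorphic off $[0,b]$. It is bounded
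near $b$, is $O(|\zeta|^{-1/3})$ near $0$, and equals
$1-\zeta^{-1}+O(\zeta^{-2})$ near infinity. On the two sides of the cut,
$G(x\pm\ii0)=\frac{2}{\sqrt3}\cos(\pi/3\mp\ii\theta)=
r(x)\pm\ii\pi\rho_\infty(x)$. Cauchy's formula therefore gives
\begin{equation}\label{eq:green}
    G(\zeta)=1+\int_0^b\frac{\rho_\infty(x)\,dx}{x-\zeta}\;,
\end{equation}
and comparison of the terms of order $\zeta^{-1}$ shows that
$\int_0^b\rho_\infty(x)\,dx=1$.

\section{Correlation kernel and scaling limits}\label{sect:V}

\subsection{Bi-orthogonal functions}\label{sect:V.A}

Put $z(u)=1-u^{-2}$. With $\mathcal C$ and $\Gamma$ as in (B), we take from
\cite{lsz} the definitions
\begin{align}
    P_n(\omega)&=\frac{1}{\pi\ii}\oint_{\mathcal C}\ee^{-\omega u}\,
    z(u)^{-n-1}\,u^{l-2}\,du\;,\label{eq:P}\\
    Q_n(\omega)&=\frac{1}{2\pi\ii}\oint_\Gamma\ee^{\omega v}\,z(v)^n\,
    v^{-l-1}\,dv=\sum_{k=0}^n\binom nk\frac{(-1)^k\,\omega^{2k+l}}{(2k+l)!}\;.
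    \label{eq:Q}
\end{align}
Inside $\mathcal C$ the function $z$ has no pole and a single zero, at $u=1$,
where $z'(1)=2$. Taking the residue there, we see that $P_n$ is $\ee^{-\omega}$
times a polynomial of degree $n$ with leading coefficient $(-2)^{-n}/n!\,$.

For $\Real u>0$, termwise integration of (\ref{eq:Q}) gives
$\int_0^\infty\ee^{-\omega u}Q_n(\omega)\,d\omega=z(u)^n\,u^{-l-1}$. Since
$dz=2u^{-3}du$, it follows that
\begin{equation}\label{eq:biorth}
    \int_0^\infty P_m(\omega)\,Q_n(\omega)\,d\omega
    =\frac{1}{2\pi\ii}\oint_{\mathcal C}z(u)^{n-m-1}\,dz(u)=\delta_{m,n}\;.
\end{equation}

\subsection{Correlation functions}\label{sect:V.B}

Define $K_N(s,t)=\sum_{n=0}^{N-1}P_n(s)\,Q_n(t)$. By the Vandermonde formula
and the leading coefficients of $P_n$ and $Q_n$,
\begin{equation}\label{eq:detK}
    \Det\big(K_N(\omega_i,\omega_j)\big)_{i,j=1}^N
    =\Det\big(P_{i-1}(\omega_j)\big)\,\Det\big(Q_{i-1}(\omega_j)\big)
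    =\frac{\Delta(\omega)\,\Delta(\omega^2)\prod_k\omega_k^l\,\ee^{-\omega_k}}
    {\prod_{n=0}^{N-1}2^n\,n!\,(2n+l)!}\;.
\end{equation}
By (\ref{eq:biorth}), the kernel $K_N$ is idempotent on $(0,\infty)$ and has
trace $N$. We can thus use the usual integration rule \cite{mehta}, which
follows by expanding along the last row: the integral of
$\Det\big(K_N(\omega_i,\omega_j)\big)_{i,j=1}^n$ over $\omega_n$ is $N-n+1$
times the determinant of size $n-1$. In particular (\ref{eq:detK}) has total
integral $N!$, which gives the value of $c_{N,l}$ in (\ref{eq:law}). The
function $R_n$ is by definition $N!/(N-n)!$ times the marginal density of $n$
of the frequencies, so the same rule gives
$R_n=\Det\big(K_N(\omega_i,\omega_j)\big)_{i,j=1}^n$.

Finally, insert (\ref{eq:P}) and (\ref{eq:Q}) into $K_N$ and sum the geometric
series:
\begin{displaymath}
    \sum_{n=0}^{N-1}\frac{z(v)^n}{z(u)^{n+1}}
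    =\frac{u^2v^2}{v^2-u^2}\left(\left(\frac{z(v)}{z(u)}\right)^N-1\right).
\end{displaymath}
The result is (\ref{eq:K}), and (B) is proved. The integrand of (\ref{eq:K}) is
regular at $u=\pm v$, so the circles $\mathcal C$ and $\Gamma$ are free to
cross.

\subsection{Asymptotics in the bulk}\label{sect:V.C}

Fix $0<x\le b$, let $r,w,a$ be as in (\ref{eq:param}), and choose
\begin{equation}\label{eq:circles}
    \Gamma:\ |v|=a\;,\qquad\qquad \mathcal C:\ |u-2r|=a\;.
\end{equation}
These circles meet exactly at $w$ and $\bar w$, which coincide if $x=b$. By
(\ref{eq:relations}) the points $2r\pm a$ of $\mathcal C$ have product $1$, so
$\mathcal C$ lies in the right half plane and encloses $1$, as required. Its
equation can be written as $|u|^2+1=4r\,\Real u$.

We need one inequality. For any $u\ne0$,
\begin{displaymath}
    |z(u)|^2=\frac{|u-1|^2\,|u+1|^2}{|u|^4}
    =\frac{(|u|^2+1)^2-4(\Real u)^2}{|u|^4}\;.
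\end{displaymath}
On each of our circles this depends only on the real part $\xi$ of the
variable. Using (\ref{eq:relations}), and bounding a concave function of $\xi$
by its tangent at $\xi=r$, we obtain
\begin{align*}
    |z(v)|^2&=\frac{4\,(4r^4-\xi^2)}{a^4}
    \le\Big(\frac{2r}{a}\Big)^2\big(1-2x(\xi-r)\big)
    &&(v\in\Gamma,\ \xi=\Real v)\;,\\
    |z(u)|^{-1}&=\frac{4r-\xi^{-1}}{2a}
    \le\frac{a}{2r}\,\big(1+x(\xi-r)\big)
    &&(u\in\mathcal C,\ \xi=\Real u>0)\;.
\end{align*}
Now $1+t<\ee^t$ for $t\ne0$, and therefore
\begin{equation}\label{eq:key}
    \big|\ee^{xv}z(v)\big|<\frac{2r}{a}\,\ee^{xr}<\big|\ee^{xu}z(u)\big|
    \qquad\text{for all $v\in\Gamma$ and $u\in\mathcal C$ other than
    $w,\bar w$.}
\end{equation}

We also note that $|u^2-v^2|^{-1}$ is integrable over $\mathcal C\times\Gamma$.
It is at most $(|u-v|^{-1}+|u+v|^{-1})/2a$, so its integral over $v$ is
$O(1+|\ln\delta|)$, where $\delta$ is the distance of $u$ from $\Gamma$. On
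$\mathcal C$ we have $\delta=4r\,|\Real u-r|/(|u|+a)$. This has at most two
zeroes, of order at most two, so $\ln\delta$ is integrable.

We may thus integrate the two terms in the large bracket of (\ref{eq:K})
separately. Put $s=Nx+\omega$ and $t=Nx+\tilde\omega$, with $\omega$ and
$\tilde\omega$ bounded. The modulus of the first contribution is at most a
constant times
\begin{displaymath}
    \int_{\mathcal C}\int_\Gamma
    \left|\frac{\ee^{xv}z(v)}{\ee^{xu}z(u)}\right|^N
    \frac{|dv|\,|du|}{|u^2-v^2|}\;,
\end{displaymath}
which tends to zero by (\ref{eq:key}) and dominated convergence.

In the second contribution, which comes from the term $-1$, we do the
$u$-integral by residues. The pole $u=-v$ is inside $\mathcal C$ when
$\Real v<-r$. Its residue has modulus $\frac12\ee^{(s+t)\Real v}$, which is
exponentially small in $N$. The pole $u=v$ is inside $\mathcal C$ when
$\Real v>r$, that is, on the arc of $\Gamma$ from $\bar w$ to $w$. It
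contributes
\begin{displaymath}
    \frac{1}{2\pi\ii}\int_{\bar w}^{w}\ee^{-(\omega-\tilde\omega)v}\,dv
    =\frac{\sin\big(\pi\rho_\infty(x)(\omega-\tilde\omega)\big)}
    {\pi(\omega-\tilde\omega)}\;\ee^{-r(\omega-\tilde\omega)}\;.
\end{displaymath}
This proves (\ref{eq:bulk}), including the case $\omega=\tilde\omega$, where
the integral equals $\rho_\infty(x)$.

In particular, $f_N(x)=R_1(Nx)=K_N(Nx,Nx)$ tends to $\rho_\infty(x)$ for
$0<x\le b$. Both $f_N$ and $\rho_\infty$ are probability densities on
$(0,\infty)$, the latter by Sect.\ \ref{sect:IV}. Hence
\begin{displaymath}
    \int_0^\infty|f_N-\rho_\infty|\,dx
    =2\int_0^b\max(\rho_\infty-f_N,\,0)\,dx\;\longrightarrow\;0
\end{displaymath}
by dominated convergence. The proof of (C) is complete.

\subsection{Asymptotics at the hard edge}\label{sect:V.D}

In (\ref{eq:K}) give $\Gamma$ the radius $\sqrt N$, and substitute
$u\to\sqrt N/u$ and $v\to\sqrt N/v$. The orientation of the $v$-circle is
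reversed, while $\mathcal C$ turns into a counterclockwise circle around
$\sqrt N$ in the right half plane. We get
\begin{equation}\label{eq:inverted}
    N^{-1/2}K_N(N^{-1/2}y_1,N^{-1/2}y_2)=\frac{1}{2\pi^2}\oint du
    \oint_{|v|=1}\frac{dv}{v}\;
    \frac{\ee^{-y_1/u+y_2/v}\,(v/u)^l}{u^2-v^2}
    \left(\left(\frac{1-v^2/N}{1-u^2/N}\right)^N-1\right).
\end{equation}
For $\Real u>0$ the integrand is singular only at $u=\sqrt N$, and it is
$O(|u|^{-2})$ at infinity. If $N\ge5$ we can therefore open the $u$-circle into
the line $\Real u=2$, directed downward. On that line, and for $|v|=1$,
\begin{displaymath}
    |1-u^2/N|\ge1-4/N\;,\qquad |1-v^2/N|\le1+1/N\;,\qquad
    |u^2-v^2|\ge|u|^2-1\;.
\end{displaymath}
So the integrand is bounded by a constant times $|u|^{-2}$, uniformly in
$N\ge5$ and in bounded $y_1,y_2$. The large bracket does not involve $y_1,y_2$
and tends to $\ee^{u^2-v^2}-1$. Dominated convergence now gives (\ref{eq:hard})
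for $\epsilon=2$, with the stated uniformity. The limiting integrand is
holomorphic for $\Real u>0$ and decays as $|u|^{-2}$ in vertical strips, so the
line can be moved to any $\epsilon>0$. This proves (D).

\begin{thebibliography}{99}

\bibitem{gc} V. Gurarie and J.T. Chalker, Phys. Rev. Lett. {\bf 89}, 136801
(2002).

\bibitem{lsz} T. Lueck, H.-J. Sommers, and M.R. Zirnbauer, \emph{Energy
correlations for a random matrix model of disordered bosons}, J. Math. Phys.
{\bf 47}, 103304 (2006); arXiv:cond-mat/0607243.

\bibitem{muirhead} R.J. Muirhead, \emph{Aspects of Multivariate Statistical
Theory} (Wiley, New York, 1982), Sect.\ 3.2.

\bibitem{defosseux} M. Defosseux, \emph{Orbit measures, random matrix theory
and interlaced determinantal processes}, arXiv:0810.1011.

\bibitem{filz} P.J. Forrester, J.R. Ipsen, D.-Z. Liu, and L. Zhang,
\emph{Orthogonal and symplectic Harish-Chandra integrals and matrix product
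ensembles}, arXiv:1711.10691.

\bibitem{kfi} M. Kieburg, P.J. Forrester, and J.R. Ipsen, \emph{Multiplicative
convolution of real asymmetric and real antisymmetric matrices},
arXiv:1712.04916.

\bibitem{muttalib} K.A. Muttalib, \emph{Random matrix models with additional
interactions}, J. Phys. A {\bf 28}, L159 (1995).

\bibitem{borodin} A. Borodin, \emph{Biorthogonal ensembles}, Nucl. Phys. B
{\bf 536}, 704 (1999).

\bibitem{konhauser} J.D.E. Konhauser, \emph{Biorthogonal polynomials suggested
by the Laguerre polynomials}, Pacific J. Math. {\bf 21}, 303 (1967).

\bibitem{cr} T. Claeys and S. Romano, \emph{Biorthogonal ensembles with
two-particle interactions}, Nonlinearity {\bf 27}, 2419 (2014).

\bibitem{fw} P.J. Forrester and D. Wang, \emph{Muttalib--Borodin ensembles in
random matrix theory --- realisations and correlation functions},
arXiv:1502.07147.

\bibitem{zhang} L. Zhang, \emph{Local universality in biorthogonal Laguerre
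ensembles}, arXiv:1502.03160.

\bibitem{lwz} D.-Z. Liu, D. Wang, and L. Zhang, \emph{Bulk and soft-edge
universality for singular values of products of Ginibre random matrices},
arXiv:1412.6777.

\bibitem{anderson} G.W. Anderson, \emph{A short proof of Selberg's generalized
beta formula}, Forum Math. {\bf 3}, 415 (1991).

\bibitem{fr} P.J. Forrester and E.M. Rains, \emph{Interpretations of some
parameter dependent generalizations of classical matrix ensembles},
arXiv:math-ph/0211042.

\bibitem{ov} G. Olshanski and A. Vershik, \emph{Ergodic unitarily invariant
measures on the space of infinite Hermitian matrices}, Amer. Math. Soc. Transl.
Ser. 2 {\bf 175}, 137 (1996).

\bibitem{okounkov} A. Okounkov, \emph{Symmetric functions and random
partitions}, arXiv:math/0309074, Sect.\ 3.

\bibitem{mehta} M.L. Mehta, \emph{Random Matrices}, 3rd ed. (Elsevier,
Amsterdam, 2004), Chap.\ 5.

\end{thebibliography}
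\end{document}
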